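# The Exact Price of Adapting to Curvature in Optimistic Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature adaptive algorithms for Online Convex Optimization compete with the best amount of regularization in hindsight. Their guarantees are known to be tight up to constant factors, and we determine the best factor. First we compute the minimax regret of a learner who is told the curvatures and gradient prediction errors in advance. Then we construct an update rule that needs only an upper bound on the errors and exceeds this value by the factor $\gamma=1.3069\ldots$, up to lower order terms. No algorithm achieves a smaller factor, even when curvature is the only unknown. Without a bound on the errors, the optimal factor is exactly $2$. Finally we extend both guarantees to per-coordinate bounds and composite losses.

## 1 Introduction

In Online Convex Optimization, a learner repeatedly picks a point $x_t$ from a closed convex set $\Omega\subseteq\mathbb R^n$ and then pays a convex loss $f_t(x_t)$. Its regret is
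$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\inf_{x\in\Omega}\sum_{t=1}^T f_t(x).$$
We assume that $\Omega$ lies in the Euclidean ball of radius $R$ about the origin. Before round $t$ the learner holds a prediction $\tilde g_t$ of the gradient. After playing, it observes $g_t\in\partial f_t(x_t)$ and a number $H_t\ge0$ such that $f_t$ is $H_t$-strongly convex.

Put $\epsilon_t=\|g_t-\tilde g_t\|$ and $h_t=H_1+\dots+H_t$. The bounds studied here have the form
$$V_T(a,b)=\frac12\inf_{\lambda>0}\Big\{aR^2\lambda+b\sum_{t=1}^T\frac{\epsilon_t^2}{h_t+\lambda}\Big\},\qquad V_T:=V_T(1,1).$$
The quantity $V_T$ equals $R(\sum_t\epsilon_t^2)^{1/2}$ for linear losses. It is logarithmic in $T$ for uniformly curved losses with bounded errors.

Bartlett, Hazan and Rakhlin [2] and Do, Le and Foo [5] obtained guarantees of this type without predictions. They tune $\lambda$ online by a balancing argument that loses a factor $2$. Kamalaruban [9] combined that argument with optimistic mirror descent. On a ball, the bound stated there is $V_T(8,12)$ plus a term that depends on a priori bounds. We ask how far the pair $(8,12)$ can be lowered by any algorithm.

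Charikar, Pabbaraju and Tewari [3] recently showed that the best regularized bound has the right order for each curvature sequence. Exact constants are available in the extreme cases. Abernethy et al. [1] solved the linear game and the quadratic game with known parameters. For linear losses on an interval and an unknown horizon, Harvey et al. [7] proved that the optimal regret is $\gamma R\sqrt T$ for unit gradients. Here $\gamma=1.3069\ldots$ is a constant from a martingale inequality of Davis [4]. For linear losses of unknown scale, Foster, Rakhlin and Sridharan [6] obtained the constant $2$, which is the sharp constant in an inequality of Osękowski [11].

One might expect unknown curvature to raise these two constants, since it lets the adversary lower the benchmark adaptively. It raises neither. Our contributions are:

- $V_T$ is the exact minimax regret on a ball in dimension $n\ge3$, for every known schedule with $2RH_t\le\epsilon_t$ (Section 3).
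- Explicit update rules achieve regret $\gamma V_T+O(\log(2+V_T))$ given a bound on the errors, and $2V_T$ without one (Section 4).
- Both factors are optimal, and the first is needed even if curvature is the only unknown. Further, every attainable pair has $ab\ge\gamma^2$ and $b>1$. Equality $ab=\gamma^2$ is possible for $a\le1.3095$ and impossible for $a\ge1.33$ (Section 5).
- The same constants hold for per-coordinate bounds and composite losses (Section 6).

The proofs of Propositions 1–3 are deferred to the appendix.

## 2 Notation and Background

All norms are Euclidean. We write $\ell_{1:t}=\ell_1+\dots+\ell_t$, $h_0=0$, and $\mathcal B_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. The letter $G$ denotes an upper bound on the errors $\epsilon_t$.

The change of variable $x\mapsto x/R$ replaces $\epsilon_t,G,H_t$ by $R\epsilon_t,RG,R^2H_t$ and preserves both the regret and $V_T(a,b)$. **We therefore take $R=1$ in all constructions and proofs.**

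A pair $(a,b)$ of positive numbers is *attainable* if for every $\zeta>0$ there is a constant $C$ with the following property. For all $\Omega$ and $G$, some algorithm guarantees
$$\mathrm{Reg}_T\le V_T(a,b)+\zeta V_T+CGR \tag{1}$$
for all $T$ and all sequences with $\epsilon_t\le G$.

We use first-order optimality in the following form. If $x$ minimizes $J$ over $\Omega$, $\psi$ is differentiable and $J-\psi$ is convex, then
$$J(y)\ge J(x)+\mathcal B_\psi(y,x)\qquad\text{for all }y\in\Omega. \tag{2}$$

The bounds $V_T(a,b)$ have a useful dual form.

**Proposition 1.** *Let $a,b>0$ and $p=\sqrt{ab}$. For finitely many $\epsilon_s,h_s\ge0$,*
$$\frac12\inf_{\lambda>0}\Big\{a\lambda+b\sum_s\frac{\epsilon_s^2}{h_s+\lambda}\Big\}=\max_{\phi\ge0,\ \|\phi\|\le1}\Big\{p\sum_s\epsilon_s\phi_s-\frac a2\sum_sh_s\phi_s^2\Big\}.$$
*If $h_s=0<\epsilon_s$ for some $s$, the maximizer is unique and has norm $1$. In that case there is a $\lambda>0$ with $\epsilon_s=\frac ap(h_s+\lambda)\phi_s$ for all $s$.*

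Thus $V_T(a,b)$ is nonincreasing in $a$ along each hyperbola $ab=p^2$. In particular,
$$V_T(a,b)\le\sqrt{ab}\;V_T\qquad\text{whenever }a\ge\sqrt{ab}. \tag{3}$$

The constant $\gamma$ is the positive root of $\gamma\int_0^\gamma e^{s^2/2}ds=e^{\gamma^2/2}$. Let $\kappa=\gamma e^{-\gamma^2/2}$, and define a smooth even function $\varrho$ by
$$\varrho(x)=\kappa e^{w^2/2},\qquad\text{where } x=\kappa\int_0^w e^{s^2/2}ds.$$
Then $\varrho'(x)=w$, and $x=1$ corresponds to $w=\gamma$. Hence
$$\varrho''=1/\varrho,\qquad\varrho(0)=\kappa,\qquad\varrho(1)=\varrho'(1)=\gamma. \tag{4}$$
Up to normalization, $\varrho$ is the convex conjugate of the potential behind [4, 7]. We also set
$$a_0=1+\kappa^2\approx1.3095,\qquad b_0=\gamma^2/a_0\approx1.3043,\qquad a_1=3\gamma\int_0^1(\varrho-x\varrho')\,dx\approx1.3265.$$

**Proposition 2.**

1. *The ratio $\varrho(x)^2/(\kappa^2+x^2)$ is nondecreasing on $[0,1]$.*
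2. *Let $P(x)=\varrho(\|x\|)$. For $x,y$ in the unit ball and $\delta=\|y-x\|$,*
$$\mathcal B_P(y,x)\ge\frac{\delta^2}{2P(y)(1+2\delta)}.$$
3. *We have $\gamma<1.307$, $\ \kappa^2>0.3095$ and $a_1<1.33$. In particular $a_0>\gamma$.*

## 3 Minimax Regret for a Known Schedule

All our upper bounds use optimistic Follow The Regularized Leader (see [8]) on quadratic lower models of the losses. Only the regularizers change.

> **Algorithm 1** (Optimistic Regularized Leader)
>
> **Input:** a rule that builds a regularizer $r_t\ge0$ from the first $t$ rounds.
>
> For $t=1,2,\dots$:
> 1. Play $x_t\in\arg\min_{x\in\Omega}\{\ell_{1:t-1}(x)+\langle\tilde g_t,x\rangle+r_{t-1}(x)\}$.
> 2. Observe $g_t,H_t$ and set $\ell_t(x)=\langle g_t,x-x_t\rangle+\frac{H_t}2\|x-x_t\|^2$.

Let $\Phi_t=\min_\Omega(\ell_{1:t}+r_t)$, so that $\Phi_0\ge0$. Strong convexity gives $f_t(x_t)-f_t(x)\le-\ell_t(x)$, and therefore
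$$\mathrm{Reg}_T\le\max_\Omega r_T-\Phi_T. \tag{5}$$
The next lemma is standard.

**Lemma 1.** *If $r_t=\frac{\lambda_t}2\|x\|^2$ with $0<\lambda_0\le\lambda_1\le\cdots$, then*
$$2\,\mathrm{Reg}_T\le\lambda_T+\sum_{t=1}^T\frac{\epsilon_t^2}{h_t+\lambda_{t-1}}.$$

*Proof.* For $y\in\Omega$ and $\delta=\|y-x_t\|$, inequality (2) gives
$$\ell_{1:t}(y)+r_t(y)\ge\Phi_{t-1}+\tfrac12(h_t+\lambda_{t-1})\delta^2-\epsilon_t\delta.$$
Minimize over $\delta$, sum over $t$, and apply (5). ∎

The following theorem justifies $V_T$ as a benchmark. Its adversary uses the orthogonal steps of [1].

**Theorem 1.** *Let $\Omega$ be the ball of radius $R$ in dimension $n\ge3$, and let $\tilde g_t=0$. Fix a schedule $(\epsilon_t,H_t)_{t\le T}$ with $\epsilon_t>0$ and $2RH_t\le\epsilon_t$, and reveal it to the learner. The minimax regret over losses that follow this schedule is exactly $V_T$.*

*Proof.* Lemma 1 with constant $\lambda_t$ gives the upper bound.

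For the lower bound, let $\lambda\ge0$ minimize the expression defining $V_T$, and put $\mu_t=h_t+\lambda>0$. Optimality gives $\sum_t\epsilon_t^2/\mu_t^2\le1$, with equality if $\lambda>0$.

Start from $u_0=0$. In round $t$, take a unit vector $e_t$ orthogonal to $u_{t-1}$ and $x_t$, and a fresh random sign $\xi_t$. Put $D_t=\|x_t-u_{t-1}\|$ and $d_t=(\epsilon_t^2-H_t^2D_t^2)^{1/2}$, and define
$$f_t(x)=-\xi_td_t\langle e_t,x\rangle+\frac{H_t}2\|x-u_{t-1}\|^2,\qquad u_t=u_{t-1}+\frac{\xi_td_t}{\mu_t}e_t.$$
By induction $\|u_t\|^2=\sum_{s\le t}d_s^2/\mu_s^2\le1$, so $D_t\le2$ and $d_t$ is real. Also $\|\nabla f_t(x_t)\|=\epsilon_t$.

Since $(u_t)$ is a martingale, the expected regret against $u_T$ is
$$\mathbb E\sum_t\Big(\frac{H_tD_t^2}2+c_td_t^2\Big),\qquad c_t=\frac1{\mu_t}-\frac{h_t}{2\mu_t^2}=\frac{\mu_t+\lambda}{2\mu_t^2}.$$
From $H_t\le\mu_t-\lambda$ we get $H_tc_t\le\frac12$, so the $t$-th term is at least $c_t\epsilon_t^2$. Finally, $\sum_tc_t\epsilon_t^2=\frac12\sum_t\epsilon_t^2/\mu_t+\frac\lambda2=V_T$. ∎

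## 4 Optimal Adaptation to Curvature

We now use the target bound itself as the regularizer, with constants $(a,b)$ that vary over the domain.

Let $P>0$ be a differentiable convex function on the unit ball that depends only on $\|x\|$, and put $A(x)=P(0)^2+\|x\|^2$. We call $P$ a *profile* if $P^2/A$ is nondecreasing in $\|x\|$. Every profile satisfies $A\le P^2$.

Fix a fictitious initial error $\epsilon_0\ge0$ and define
$$\begin{aligned}r_t(x)&=\frac12\inf_{\lambda>0}\Big\{A(x)\lambda+\frac{P(x)^2}{A(x)}\sum_{s=0}^t\frac{\epsilon_s^2}{h_s+\lambda}\Big\}\\&=\max_{\phi\ge0,\ \|\phi\|\le1}\Big\{P(x)\sum_{s=0}^t\epsilon_s\phi_s-\frac{A(x)}2\sum_{s=0}^th_s\phi_s^2\Big\}.\end{aligned} \tag{6}$$
The two forms agree by Proposition 1. Since $\sum_sh_s\phi_s^2\le h_t$, the function $\ell_{1:t}+r_t$ is a maximum of convex functions. Each update is therefore a convex program.

Let $P_1,A_1$ be the values of $P,A$ on the unit sphere. By the second form, deleting the index $s=0$ lowers $r_T$ by at most $P_1\epsilon_0$. In the first form, both coefficients are nondecreasing in $\|x\|$. Hence
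$$\max_\Omega r_T\le V_T(A_1,P_1^2/A_1)+P_1\epsilon_0. \tag{7}$$

The following lemma controls one round.

**Lemma 2.** *Run Algorithm 1 with the regularizers (6). In each round $t$, the maximum defining $r_{t-1}(x_t)$ has a maximizer $\phi$ with the following property. Put*
$$S=\sum_{s<t}\epsilon_s\phi_s,\qquad Q=\sum_{s<t}h_s\phi_s^2,\qquad k=h_t-Q\ge0.$$
*For all $y\in\Omega$ and $z\in[0,1]$, with $p=P(y)$ and $\delta=\|y-x_t\|$,*
$$\ell_{1:t}(y)+r_t(y)-\Phi_{t-1}\ge S\Big[\mathcal B_P(y,x_t)-p\big(1-\sqrt{1-z^2}\big)\Big]+\frac k2(\delta^2-p^2z^2)+\epsilon_t(pz-\delta). \tag{8}$$

*Proof.* By (6), the update is a min–max problem for a continuous function that is convex in $x$ and concave in $\phi$, on compact convex sets. By the minimax theorem, $x_t$ belongs to a saddle point $(x_t,\phi)$. Thus $x_t$ minimizes
$$J(x)=\ell_{1:t-1}(x)+\langle\tilde g_t,x-x_t\rangle+SP(x)-\tfrac Q2A(x)$$
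over $\Omega$, and $J(x_t)=\ell_{1:t-1}(x_t)+r_{t-1}(x_t)\ge\Phi_{t-1}$. By (2),
$$J(y)\ge\Phi_{t-1}+S\,\mathcal B_P(y,x_t)+\tfrac12(h_{t-1}-Q)\delta^2.$$
The new loss satisfies
$$\ell_t(y)\ge\langle\tilde g_t,y-x_t\rangle-\epsilon_t\delta+\tfrac12H_t\delta^2.$$
The vector $(\sqrt{1-z^2}\,\phi,\ z)$ is feasible in the maximum defining $r_t(y)$, so
$$r_t(y)\ge p\big(\sqrt{1-z^2}\,S+z\epsilon_t\big)-\tfrac12A(y)(Q+kz^2).$$
Add the three inequalities and use $A(y)kz^2\le p^2kz^2$. ∎

The choice $z=\delta/p$ removes both the curvature and the error from (8). To second order in $\delta$, the remaining term is nonnegative when $\nabla^2P\succeq I/P$. This is why $\varrho''=1/\varrho$ is the relevant equation.

**Theorem 2.** *Suppose that $\epsilon_t\le G$ for all $t\ge1$. Algorithm 1 with (6), $P(x)=\varrho(\|x\|)$ and $\epsilon_0=7G$ guarantees, for every $T$,*
$$\mathrm{Reg}_T\le V_T(a_0,b_0)+12\,GR\ln\Big(1+\frac{V_T}{GR}\Big)+226\,GR.$$
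*Moreover, $V_T(a_0,b_0)\le\gamma V_T$.*

*Proof.* By Proposition 2, $P$ is a profile and $a_0>\gamma$. The last claim then follows from (3).

Fix $t$ and $y$, and use the notation of Lemma 2. Note that $\frac12<\kappa\le p\le\gamma$. Put
$$M=S/p+k,\qquad E_t=\sum_{s=0}^t\epsilon_s^2.$$

*Step 1: a lower bound on $M$.* Let $\omega=A(x_t)/P(x_t)$, so that $\kappa^2/\gamma\le\omega\le\gamma$. By Proposition 1, $\|\phi\|=1$ and $\epsilon_s=\omega(h_s+\lambda)\phi_s$ for all $s<t$ and some $\lambda>0$. Hence
$$S=\omega(Q+\lambda),\qquad\sqrt{E_{t-1}}\le\omega(h_t+\lambda).$$
The first identity gives $M\ge\frac\omega\gamma(Q+\lambda)+h_t-Q\ge\frac\omega\gamma(h_t+\lambda)$. Since $\kappa^2/\gamma^2>1/6$,
$$M\ge M_t:=\max\big\{\sqrt{E_{t-1}}/\gamma,\ h_t/6\big\}.$$
In particular $v:=\epsilon_t/M\le\gamma/7<1/5$.

*Step 2: one round.* Take $z=v/p\le2v$ in (8). Use Proposition 2(2) and $1-\sqrt{1-z^2}\le\frac12z^2(1+z^2)$. The right side of (8) is then at least
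$$M\Big[\frac{\delta^2}{2(1+2\delta)}-v\delta+\frac{v^2}2(1-4v^2)\Big].$$
Let $w=v(1+2v)$. Since $(1+2v)^2\le2$, we have $w-w^2\ge v$. The AM–GM inequality gives
$$\frac{\delta^2}{2(1+2\delta)}\ge w\delta-\frac{w^2}2(1+2\delta)\ge v\delta-\frac{w^2}2.$$
The bracket is therefore at least $-v^3(2+4v)\ge-3v^3$. As $y$ was arbitrary,
$$\Phi_t\ge\Phi_{t-1}-3\epsilon_t^3/M_t^2.$$

*Step 3: summation.* If $V_T=0$, then $\epsilon_1=\dots=\epsilon_T=0$ and there is nothing to sum. Otherwise put $\Lambda=2V_T$. The optimal $\lambda$ in $V_T$ is at most $\Lambda$, so
$$\sum_{t=1}^T\frac{\epsilon_t^2}{h_t+\Lambda}\le\Lambda.$$
In rounds with $h_t\ge\Lambda$ we have $M_t^2\ge\Lambda(h_t+\Lambda)/72$. These rounds contribute at most $72G$ to $\sum_t\epsilon_t^3/M_t^2$.

The other rounds form an initial segment $1,\dots,\tau$, and $E_\tau-E_0\le2\Lambda^2$. Since $E_t\le\frac{50}{49}E_{t-1}$, they contribute at most
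$$\gamma^2G\sum_{t=1}^\tau\frac{\epsilon_t^2}{E_{t-1}}\le2G\ln\frac{E_\tau}{E_0}\le4G\ln\Big(1+\frac{V_T}G\Big).$$
Thus $-\Phi_T\le216G+12G\ln(1+V_T/G)$. Now apply (5) and (7), where $P_1\epsilon_0=7\gamma G\le10G$. ∎

A quadratic profile removes the need to know $G$.

**Theorem 3.** *Algorithm 1 with (6), $P(x)=\frac12(3+\|x\|^2)$ and $\epsilon_0=0$ guarantees, for every $T$ and arbitrary errors,*
$$\mathrm{Reg}_T\le V_T\big(\tfrac{13}4,\tfrac{16}{13}\big)\le2V_T.$$

*Proof.* With $u=\|x\|^2$, the ratio $P^2/A=(3+u)^2/(9+4u)$ is increasing, so $P$ is a profile.

In Lemma 2 we have $\delta\le1+\|y\|\le p$, so we may take $z=\delta/p$. The right side of (8) becomes
$$S\delta^2\Big[\frac12-\frac1{p+\sqrt{p^2-\delta^2}}\Big].$$
Now $\delta^2\le2+2\|y\|^2=4p-4$, which gives $\sqrt{p^2-\delta^2}\ge2-p$. The bracket is nonnegative, so $\Phi_T\ge0$. Conclude with (5), (7) and (3). ∎

## 5 Lower Bounds

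Our adversary stops a random walk at a boundary, as in [4, 7]. It also adds curvature at the critical rate $H_t\asymp t^{-1/2}$, and it ends the game by raising the curvature. The horizon can therefore be announced in advance.

**Theorem 4.** *Let $q>0$ and $m$ be smooth even functions on $[-1,1]$ with $q^2m''+m=0$, $m>0$ on $(-1,1)$ and $m(1)=0$. If $(a,b)$ is attainable, then for all $\eta\ge0$ and $\mu>0$,*
$$\frac{a\mu}2+b\int_0^1\frac{v\,dv}{\eta v+\mu}\ \ge\ \frac1{|m'(1)|}\int_0^1m(x)\Big(\frac2{q(x)}-\eta\Big)dx. \tag{9}$$
*This remains true if (1) is required only on the unit ball of one fixed dimension, with $\tilde g_t=0$, with $T$ known to the learner, and with every $\epsilon_t$ in the bound replaced by $G$.*

*Proof.* Write $\mathcal L\chi=q^2\chi''+\chi$. Uniqueness for linear differential equations gives $m'(1)<0$. Integration by parts shows that every smooth even $\chi$ satisfies
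$$\int_0^1\frac{m\,\mathcal L\chi}{q^2}\,dx=\int_0^1(m\chi''-m''\chi)\,dx=|m'(1)|\,\chi(1). \tag{10}$$

Let $\chi$ solve $\mathcal L\chi=2q-\eta q^2$ with $\chi(0)=\chi'(0)=0$. It is even, and by (10) the right side of (9) equals $\chi(1)$. Since $m'(1)\ne0$, there is a $K\ge0$ with $\chi\ge\chi(1)-Km$ on $[-1,1]$.

*The losses.* Fix an integer $L\ge1$ and let $N\to\infty$ through the integers. Implied constants may depend on everything except $N$ and $t$. Put $T=LN^2$ and $Y_t=\sqrt{N^2+t}$. With independent random signs $\xi_t$, define
$$u_0=0,\qquad u_t=u_{t-1}+\xi_t\,\frac{q(u_{t-1})}{Y_{t-1}}.$$
Stop at the first time $\tau$ when $|u_\tau|>1-\max q/N$ or $\tau=T$. The stopped process is a martingale in $[-1,1]$. For a fixed unit vector $e$, let
$$f_t(x)=\begin{cases}-\xi_t\langle e,x\rangle+\frac{H_t}2\|x-u_{t-1}e\|^2,& H_t=\eta(Y_t-Y_{t-1}),&t\le\tau,\\[2pt] \frac{H_t}2\|x-u_\tau e\|^2,& H_t=\frac12,&t>\tau.\end{cases}$$
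All gradients on the unit ball have norm at most $G=1+\eta/N$.

*An expectation identity.* For smooth $\varphi$ and $t\le\tau$, Taylor's formula shows that the conditional mean increment of $Y_t\varphi(u_t)$ is $\mathcal L\varphi(u_{t-1})/(2Y_{t-1})+O(N^{-2})$. Hence, uniformly in $t\le T$,
$$\mathbb E\big[Y_{\tau\wedge t}\,\varphi(u_{\tau\wedge t})\big]=N\varphi(0)+\mathbb E\sum_{s\le\tau\wedge t}\frac{\mathcal L\varphi(u_{s-1})}{2Y_{s-1}}+O(1). \tag{11}$$

Take $\varphi=m$, for which the sum vanishes. The function $m$ is concave and even, so $m\le m(0)$. Also $m(u_\tau)=O(1/N)$ when $\tau<T$. Thus $Y_t\Pr(\tau>t)\ge N-O(1)$ for $t<T$, and
$$\mathbb EY_\tau\ge\sum_{t<T}(Y_{t+1}-Y_t)\Pr(\tau>t)\ge\frac N2\ln(1+L)-O(1). \tag{12}$$

*The regret.* The learner's expected total loss is nonnegative. For $t\le\tau$ we have $h_t=\eta(Y_t-N)\le\eta Y_{t-1}$. Compare with the point $u_\tau e$ and use orthogonality of martingale increments:
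$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_{t\le\tau}\Big(\frac{q(u_{t-1})}{Y_{t-1}}-\frac{h_t\,q(u_{t-1})^2}{2Y_{t-1}^2}\Big)\ge\mathbb E\sum_{t\le\tau}\frac{\mathcal L\chi(u_{t-1})}{2Y_{t-1}}.$$
Applying (11) to $\chi$ and to $m$ now gives
$$\mathbb E\,\mathrm{Reg}_T\ge\chi(1)\,\mathbb EY_\tau-Km(0)N-O(1). \tag{13}$$

*The benchmark.* Replace every $\epsilon_t$ by $G$ and choose $\lambda=\mu Y_\tau+\eta N$. Since $Y_t^2-Y_{t-1}^2=1$,
$$\sum_{t\le\tau}\frac1{h_t+\lambda}=\sum_{t\le\tau}\frac{Y_t^2-Y_{t-1}^2}{\eta Y_t+\mu Y_\tau}\le Y_\tau\int_0^1\frac{2v\,dv}{\eta v+\mu}.$$
The rounds after $\tau$ add $O(\log N)$. If $\beta$ denotes the left side of (9), it follows that
$$V_T(a,b)\le\beta Y_\tau+\tfrac12a\eta N+O(\log N).$$
The choice $\lambda=Y_\tau$ similarly gives $V_T\le Y_\tau+O(\log N)$. Combining these bounds with (1) and (13),
$$(\chi(1)-\beta-\zeta)\,\mathbb EY_\tau\le\big(Km(0)+\tfrac12a\eta\big)N+O(\log N).$$
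The coefficient of $N$ on the right does not depend on $L$. Use (12) and let $N\to\infty$, then $L\to\infty$, then $\zeta\to0$. This gives $\chi(1)\le\beta$. ∎

**Corollary 1.** *Every attainable pair satisfies:*

1. $ab\ge\gamma^2$;
2. *if $ab=\gamma^2$, then $a\le a_1<1.33$;*
3. $b\ge1+\exp(-1-\pi^2a/8)$.

*Conversely, every pair with $ab=\gamma^2$ and $a\le a_0$ is attainable. In particular, the least $c$ for which $(c,c)$ is attainable is exactly $\gamma$.*

*Proof.* Take $q=\varrho$ and $m=\varrho-x\varrho'$. By (4), $m'=-x/\varrho$, $m''=-m/\varrho^2$ and $m(1)=0$, so Theorem 4 applies. We have $|m'(1)|=1/\gamma$ and $\mathcal L\varrho=2\varrho$. By (10), the right side of (9) is $\gamma-\eta a_1/3$.

With $\mu=\sqrt{b/a}$, the left side of (9) is $\sqrt{ab}-\eta a/3+O(\eta^2)$. Setting $\eta=0$ proves the first claim. Letting $\eta\downarrow0$ proves the second.

For the third, take $q=2/\pi$, $m=\cos(\pi x/2)$, $\eta=\pi/2$ and $\mu=\eta z$. After multiplication by $\eta$, (9) reads
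$$\tfrac{\pi^2}8az+b\big(1-z\ln(1+1/z)\big)\ge1.$$
Letting $z\to0$ gives $b\ge1$. Hence $b-1\ge z\big(\ln(1/z)-\pi^2a/8\big)$ for all $z>0$. Choose $z=\exp(-1-\pi^2a/8)$.

The converse follows from Theorem 2 and Proposition 1. It covers $(\gamma,\gamma)$ because $\gamma<a_0$. ∎

So the coefficient $b=1$ of Theorem 1 cannot be kept by an adaptive learner, however large $a$ is. An exponentially small excess does suffice.

**Proposition 3.** *For every $\theta>0$, the pair $a=(1+\theta)\ln(1+1/\theta)$, $b=1+\theta$ is attainable.*

Finally, Theorem 3 is optimal already for linear losses. This is the online counterpart of the sharpness statement in [11], and we include a short proof.

**Proposition 4.** *Suppose that an algorithm for the unit ball guarantees $\mathrm{Reg}_T\le V_T(a,b)+C$ for errors of arbitrary size. Then $ab\ge4$.*

*Proof.* Let $p=\sqrt{ab}$, and use linear losses with $\tilde g_t=0$. Present $g_t=-e$ for $N$ rounds, where $\|e\|=1$. The guarantee forces $\langle e,x_t\rangle\ge1-\delta_N$ in some round $t\le N$, where $\delta_N=(p\sqrt N+C)/N$.

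Replace that round's gradient by $Ke$ and stop. Comparing with $-e$ gives
$$K(2-\delta_N)-2N\le p\sqrt{N+K^2}+C.$$
Let $K\to\infty$ and then $N\to\infty$. ∎

## 6 Sparse and Composite Losses

Now let $\Omega\subseteq\prod_i[-R_i,R_i]$. As in [12], allow a separate curvature $H_{t,i}\ge0$ in each coordinate:
$$f_t(x)\ge f_t(x_t)+\langle g_t,x-x_t\rangle+\tfrac12\sum_iH_{t,i}(x_i-x_{t,i})^2.$$
The learner pays $f_t+\Psi_t$, where $\Psi_t$ is continuous, convex and known before round $t$. Let $V_{T,i}$ be the benchmark formed from $R_i$, $H_{t,i}$ and $|g_{t,i}-\tilde g_{t,i}|$.

**Corollary 2.** *There is an algorithm whose composite regret is at most $2\sum_iV_{T,i}$. Given bounds $G_i$ on the coordinate errors, there is one whose composite regret is at most*
$$\sum_{i=1}^n\Big[\gamma V_{T,i}+12\,G_iR_i\ln\Big(1+\frac{V_{T,i}}{G_iR_i}\Big)+226\,G_iR_i\Big].$$
*Neither leading constant can be reduced.*

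*Proof.* Rescale so that every $R_i=1$, and let $r_t$ be the sum of the one-dimensional regularizers (6). Use the coordinate curvatures in $\ell_t$ and add $\Psi_t(x)-\Psi_t(x_t)$ to it. Add $\Psi_t$ to the objective that defines $x_t$.

In the proof of Lemma 2, the saddle point now has one vector $\phi$ per coordinate. The extra convex terms in $J$ are allowed in (2), and the same term $\Psi_t(y)-\Psi_t(x_t)$ occurs in $J(y)$ and $\ell_t(y)$. We obtain (8) with its right side summed over coordinates, each with its own $z$.

The estimates in Theorems 2 and 3 apply to each summand. Optimality follows from the case $n=1$. ∎

Since $V_{T,i}\le R_i\big(\sum_t(g_{t,i}-\tilde g_{t,i})^2\big)^{1/2}$, this also lowers the leading constant $2\sqrt2$ in the sparse bound of [9]. A single update now exploits sparsity, predictions and curvature together.

## 7 Discussion

Given a bound on the errors, an unknown horizon costs the factor $\gamma$ relative to $V_T$, and so does unknown curvature. Not knowing the horizon, the curvatures and the individual errors still costs only $\gamma$.

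The margin is narrow. Our proof uses $1+\gamma^2e^{-\gamma^2}>\gamma$, which holds by less than $0.003$. Corollary 1 shows that some such numerical fact is unavoidable: the hyperbola $ab=\gamma^2$ stops being attainable less than two percent beyond $a=\gamma$.

We have not determined the whole attainable region. The hyperbola ends somewhere in $[a_0,a_1]$. As $b\downarrow1$, the least $a$ grows like $\ln\frac1{b-1}$, with a coefficient between $8/\pi^2$ and $1$. We also do not know whether the logarithmic term in Theorem 2 is necessary. Sharp constants for other norms and for exp-concave losses are not addressed here.

## Appendix A: Proofs

**Proof of Proposition 1.** Add $\frac{a\lambda}2(1-\|\phi\|^2)$ to the objective on the right. For $\lambda>0$, this Lagrangian has the unique maximizer
$$\phi_s=\frac{p\,\epsilon_s}{a(h_s+\lambda)},$$
and its value is half the expression in braces on the left. Slater's condition gives equality.

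If $h_s=0<\epsilon_s$ for some $s$, the norm of this vector decreases continuously from $\infty$ to $0$ as $\lambda$ grows. Choose $\lambda$ so that the norm is $1$. Every constrained maximizer then maximizes this Lagrangian, so it equals the displayed vector. ∎

**Proof of Proposition 2.** (1) Let $D(x)=\varrho(x)^2-\kappa^2-x^2$. Then $D(0)=D'(0)=0$, and $D''=2\varrho'^2$ by (4).Hence $D(x)/x^2=\int_0^1(1-s)D''(sx)\,ds$ is nonnegative and nondecreasing on $(0,1]$. So is $x^2/(\kappa^2+x^2)$. The ratio in question is one plus their product.

(2) The radial eigenvalue of $\nabla^2P(x)$ is $\varrho''(\|x\|)=1/P(x)$. The tangential eigenvalue $\varrho'(\|x\|)/\|x\|$ is at least as large, because $\varrho''$ decreases on $[0,1]$. Also, $P$ is $\gamma$-Lipschitz on the unit ball. Taylor's formula and Jensen's inequality give
$$\mathcal B_P(y,x)\ge\delta^2\int_0^1\frac{s\,ds}{P(y)+\gamma s\delta}\ge\frac{\delta^2}{2\big(P(y)+2\gamma\delta/3\big)}.$$
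It remains to use $2\gamma/3<1<2\kappa\le2P(y)$, which follows from part (3).

(3) Expanding the definition of $\gamma$ shows that $z=\gamma^2/2$ solves
$$\sum_{j\ge1}\frac{z^j}{(2j-1)\,j!}=1.$$
At $z=0.8540$, the first six terms sum to less than $0.99996$ and the rest to less than $10^{-5}$. At $z=0.8541$, the first six terms sum to more than $1.00008$. Therefore $1.7080<\gamma^2<1.7082$. This gives
$$\gamma<1.307,\qquad0.3095<\kappa^2=\gamma^2e^{-\gamma^2}<0.30955.$$
Finally, $\int_0^1(\varrho-x\varrho')\,dx=2\int_0^1\varrho\,dx-\gamma$ and $\int_0^1\varrho\,dx=\kappa^2\int_0^\gamma e^{w^2}dw$. Hence
$$a_1=3\gamma^2(2\kappa^2\Sigma-1),\qquad\Sigma=\sum_{j\ge0}\frac{\gamma^{2j}}{(2j+1)\,j!}<2.034,$$
and the bounds above give $a_1<1.33$. ∎

**Proof of Proposition 3.** Let $\alpha=\ln(1+1/\theta)$. Let $\nu$ be the probability measure with density $e^s/(e^\alpha-1)$ on $[0,\alpha]$, as in randomized ski rental [10]. With $\epsilon_0=G$, define for $s>0$
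$$W_t(s)=\min_{\lambda>0}\Big\{s\lambda+\sum_{j=0}^t\frac{\epsilon_j^2}{h_j+\lambda}\Big\}.$$
The minimizer $\lambda_t(s)$ equals $W_t'(s)$, is nondecreasing in $t$, and satisfies $\lambda_0(s)=G/\sqrt s$. Also $W_t(0+)=0$ and
$$W_t(s)-W_{t-1}(s)\ge\frac{\epsilon_t^2}{h_t+\lambda_t(s)}.$$

Apply Lemma 1 with $\bar\lambda_t=\int\lambda_t\,d\nu$. Replacing $\bar\lambda_{t-1}$ by $\bar\lambda_t$ in the denominators costs at most
$$G^2\sum_t\Big(\frac1{\bar\lambda_{t-1}}-\frac1{\bar\lambda_t}\Big)\le G\sqrt\alpha.$$
Jensen's inequality then gives
$$2\,\mathrm{Reg}_T\le\int(W_T'+W_T)\,d\nu+G\sqrt\alpha=(1+\theta)\,W_T(\alpha)+G\sqrt\alpha.$$
By Proposition 1, $W_T(\alpha)\le2V_T(\alpha,1)+2G\sqrt\alpha$. This proves (1) for the pair $((1+\theta)\alpha,\ 1+\theta)$. ∎
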